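# Clustering Sparse Count Data via Network Fusion: A Sharp Threshold for Wrong Edges in a Two-Group Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Network fusion clusters count data by penalizing differences between the parameters of linked samples. We ask what fraction of the edges may join different groups before it fails to recover them. For the Euclidean penalty of Zhao, Zhang, and Lin, we prove a deterministic limit, valid for all three of their losses and all weights and tuning parameters. Two fitted clusters are joined by at most a fraction $\sqrt q$ of the edge weight, where $q$ is the largest fraction of the weight touching the samples that contain any one word.

We then determine how much a different penalty can gain. Documents of fixed length come from two equal groups, each uniformly favoring one half of a vocabulary of size $p$, with word distributions at total variation distance $\tau$. They are linked by an unweighted block model of mean degree $d$. We assume that the sample size is polynomially larger than $p$, that $d$ exceeds every power of $\log p$, and that $\log p/\log d$ tends to infinity or to a noninteger above one. The Euclidean penalty then tolerates a fraction of wrong edges of order $p^{-1/2}$. With the multinomial loss and Hilbert's projective metric as the penalty, the threshold rises to $\tau/(2\lceil\log p/\log d\rceil)$. For this loss, no convex penalty that treats the words symmetrically does better. An example with disjoint vocabularies gives a similar limit for every symmetric convex loss.

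**Keywords:** Convex clustering; Exact recovery; Hilbert projective metric; Lower bound; Multicommodity flow; Network Lasso

## 1 Introduction

Collections of short documents often come with a network, such as a citation graph. A single document says little about its topic, so a clustering method must pool information along the edges. Some edges, however, join documents on different topics. We call these *wrong edges*, and we study how many of them a fusion method can withstand.

Convex clustering gives each sample its own parameter and merges parameters through a sum of norms (Hocking et al., 2011; Chi and Lange, 2015). The network Lasso extends this idea to general losses (Hallac, Leskovec, and Boyd, 2015). For overdispersed counts, Zhao, Zhang, and Lin (2023) proposed Dirichlet-multinomial network fusion (DMNet) and two convex approximations, DMNet+ and DMNet++, all with a Euclidean penalty. Their error bound for DMNet++ suggests a trade-off between the connectivity of the network and its fidelity to the true parameter. It does not say when the groups are recovered, or whether connectivity can make up for wrong edges.

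Sufficient conditions for exact recovery were obtained by Panahi et al. (2017), by Sun, Toh, and Yuan (2021) for general weights and $\ell_r$ penalties, and by Yagishita and Gotoh (2020) for smooth convex losses. These conditions require every pair of samples within a group to be linked. SarcheshmehPour et al. (2021) used network flows to bound the estimation error for norm penalties on general graphs. On the negative side, Dunlap and Mourrat (2021) showed that unweighted convex clustering cannot separate nearby balls. To our knowledge, no earlier work determines the tolerable fraction of wrong edges for count data or identifies a penalty that maximizes it.

We first show that the Euclidean penalty imposes a limit that depends only on how rare the words are. We then replace it by the range of the log ratios, which is Hilbert's projective metric. In a two-group block model with documents of fixed length, specified by Conditions 1–3 below, this raises the tolerable fraction from order $p^{-1/2}$ to
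$$\frac{\tau}{2\lceil\log p/\log d\rceil}.$$
Here $p$ is the vocabulary size, $d$ is the mean degree, and $\tau$ is the total variation distance between the topics. For the loss of DMNet++, this threshold is optimal among all symmetric convex penalties, including the constant.

Several ingredients have precedents. The related $\ell_\infty$ penalty appears in Hocking et al. (2011), and Nielsen and Sun (2019) used Hilbert's metric for center-based clustering of histograms. Our recovery proofs follow Panahi et al. (2017) and Sun, Toh, and Yuan (2021) in extending the solution of a problem with one parameter per group. We build the extension from electrical flows, whose use for routing on expanders is known (Kelner and Maymounkov, 2011). The use of graph distances to obstruct multicommodity flows goes back to Leighton and Rao (1999).

Section 2 sets out the model and the penalties, and Section 3 gives optimality conditions. The results are stated in Section 4 and their scope is discussed in Section 5. All proofs are in the Appendix.

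## 2 Model and Methodology

### 2.1 Dirichlet-Multinomial Network Fusion

Sample $i\in V=\{1,\dots,n\}$ is a vector $y_i$ of counts of $p$ words with total $N$. Let $x_i=y_i/N$, and let $S_j=\{i:y_{ij}>0\}$ be the set of samples containing word $j$. The samples fall into true *groups* $V_1,\dots,V_K$, with sizes $n_c$ and averages $\bar x^{(c)}=n_c^{-1}\sum_{i\in V_c}x_i$.

In the Dirichlet-multinomial (DM) model, the $y_i$ are independent, and those in $V_c$ have a common Dirichlet parameter $\alpha_c\pi^{(c)}$, where $\pi^{(c)}$ is a probability vector and $\alpha_c>0$. The DM variance formula gives, for $i\in V_c$,
$$Ex_i=\pi^{(c)},\qquad \operatorname{Var}(x_{ij})\le\frac{\pi^{(c)}_j}{N_e},\qquad N_e=\min_c\frac{N(1+\alpha_c)}{N+\alpha_c}\ge1. \tag{1}$$

The network $G$ has edge set $E$, weights $w_{ik}=w_{ki}$ that vanish off $E$, and total weight $W>0$. Write $w(C,C')=\sum_{i\in C,k\in C'}w_{ik}$, and let $\eta_G$ be the fraction of $W$ carried by wrong edges. For $\lambda>0$, consider
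$$\min_{\theta}\ \sum_{i\in V}f_i(\theta_i)+\lambda\sum_{\{i,k\}\in E}w_{ik}\,\Omega(\theta_i-\theta_k). \tag{2}$$
The *clusters* of $\theta$ are the classes of samples with equal $\theta_i$. We say that (2) *recovers the groups* if it has a minimizer and the clusters of every minimizer are $V_1,\dots,V_K$.

Up to a rescaling of $\lambda$, the problems DMNet, DMNet+, and DMNet++ are (2) with $\Omega=\|\cdot\|_2$ and the respective losses
$$
\begin{aligned}
f_i^{\rm DM}(u)&=\sum_{t=0}^{N-1}\log\Big(t+\sum_je^{u_j}\Big)-\sum_j\sum_{t=0}^{y_{ij}-1}\log(t+e^{u_j}),\\
f_i^{+}(u)&=\sum_{t=0}^{N-1}\log\Big(t+\sum_je^{u_j}\Big)-\sum_{j:y_{ij}>0}u_j,\\
f_i^{++}(u)&=\log\sum_je^{u_j}-\langle x_i,u\rangle.
\end{aligned}
$$
The second is due to Elkan (2006). We call the third the *multinomial loss*. It is unchanged when a constant is added to $u$, so we minimize it over $\theta_i\in\mathbb H=\{u:\sum_ju_j=0\}$.

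### 2.2 The Hilbert Penalty

We propose to combine the multinomial loss with the norm
$$\|u\|_{\rm H}=\max_ju_j-\min_ju_j$$
on $\mathbb H$. Let $\sigma(u)=e^u/\sum_je^{u_j}$. Then $\|\theta_i-\theta_k\|_{\rm H}$ is Hilbert's projective distance between the word distributions $\sigma(\theta_i)$ and $\sigma(\theta_k)$. The dual norm on $\mathbb H$ is $\|v\|_{\rm TV}=\|v\|_1/2$.

The dual norm explains the choice. In the Euclidean norm, a document of fixed length has noise of order one, while two diffuse topics differ by only $O(p^{-1/2})$. In total variation, the noise is at most one and the topics can differ by a constant.

For comparison, we call $\Omega:\mathbb R^p\to[0,\infty)$ a *symmetric convex penalty* if it is convex, even, invariant under permutations of the words, zero at the origin, and positive on $\mathbb H\setminus\{0\}$. This class contains the Hilbert penalty, the $\ell_r$ norms, sorted $\ell_1$ norms, and their sums and squares.

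## 3 Optimization

For differentiable losses, $\theta$ is a *stationary point* of (2) if there are subgradients $v_{ik}=-v_{ki}\in\partial\Omega(\theta_i-\theta_k)$ such that
$$-\nabla f_i(\theta_i)=\lambda\sum_kw_{ik}v_{ik},\qquad i\in V. \tag{3}$$
Every local minimizer is stationary. For convex losses, every stationary point is a minimizer. For the multinomial loss, the left side of (3) is $x_i-\sigma(\theta_i)$, and subgradients are taken in $\mathbb H$. Centering cannot increase a Euclidean norm, so a DMNet++ minimizer over $\mathbb H^n$ is also an unconstrained minimizer.

If $\Omega$ is a norm with dual $\|\cdot\|_*$, then $\partial\Omega(u)=\{v:\|v\|_*\le1,\ \langle v,u\rangle=\Omega(u)\}$. In particular, $\mu-\nu\in\partial\|u\|_{\rm H}$ whenever $\mu$ and $\nu$ are probability vectors supported on the maximal and minimal coordinates of $u$, respectively.

**Lemma 1.** *Suppose that every word occurs in every connected component of $G$. Then (2), with the multinomial loss and any norm on $\mathbb H$, has a unique minimizer.*

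On a connected network, the assumption is met after deleting the words that never occur.

The Hilbert penalty changes only the edge update in the ADMM algorithm of Hallac, Leskovec, and Boyd (2015). That update needs the proximal map of $t\|\cdot\|_{\rm H}$ at $u\in\mathbb H$. By the subgradient description above, this map is zero if $\|u\|_{\rm TV}\le t$. Otherwise it clips the coordinates of $u$ to the interval $[l,h]$ determined by $\sum_j(u_j-h)_+=\sum_j(l-u_j)_+=t$. Sorting computes it in $O(p\log p)$ operations.

## 4 Theory

### 4.1 The Threshold in a Block Model

We consider a two-group version of the block network in the simulations of Zhao, Zhang, and Lin (2023), with a growing vocabulary.

**Condition 1.** *There are two groups of size $n/2$, and the words are split into sets $A_1,A_2$ of size $p/2$. The counts follow the DM model with $\pi_j^{(c)}=(1+\tau)/p$ for $j\in A_c$ and $\pi_j^{(c)}=(1-\tau)/p$ otherwise. The length $N$ and $\tau\in(0,1)$ are fixed, and $\alpha_1,\alpha_2>0$ are arbitrary.*

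**Condition 2.** *The network has unit weights and is independent of the counts. Pairs are linked independently, with probability $2(1-\eta)d/n$ within groups and $2\eta d/n$ between groups, where $0\le\eta\le1/2$.*

**Condition 3.** *As $p\to\infty$, we have $p^{1+c_0}\le n\le p^{1/c_0}$ for a constant $c_0>0$, and $\log d/\log\log p\to\infty$. The ratio $\log p/\log d$ tends to infinity or to a noninteger greater than one.*

**Theorem 1.** *Assume Conditions 1–3, let $L=\lceil\log p/\log d\rceil$, and fix $\varepsilon\in(0,1)$. Each of the following holds with probability tending to one.*

*(a) If $\eta\le(1-\varepsilon)\tau/(2L)$, then the multinomial loss with the Hilbert penalty recovers the groups for some $\lambda$.*

*(b) If $\eta\ge(1+\varepsilon)\tau/(2L)$, then the multinomial loss fails to recover the groups for every symmetric convex penalty and every $\lambda$.*

*(c) If $\eta\le(1-\varepsilon)\tau/\sqrt{2p}$, then DMNet++ recovers the groups for some $\lambda$. If $\eta\ge(1+\varepsilon)\sqrt{2N/p}$, then no stationary point of DMNet, DMNet+, or DMNet++, for any $\lambda$, has clusters $V_1,V_2$.*

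*(d) If $\eta\sqrt p\to\infty$ and $\eta d\to\infty$, then no stationary point of these three problems, for any $\lambda$, has two clusters of size at least $\varepsilon n$.*

For example, take $\tau=1/2$ and $d=p^{0.4}$. The Hilbert penalty tolerates any fixed fraction of wrong edges below $1/12$, and with this loss no symmetric convex penalty tolerates a fixed fraction above $1/12$. At every fixed positive fraction, the three Euclidean methods cannot even produce two large clusters.

The integer $L$ has a simple meaning. Equation (3) asks for each document's words to be spread over its group, and a typical node is $L$ steps from the nearest occurrence of a given word.

Theorem 1 rests on nonasymptotic results for general networks, which we state next.

### 4.2 Limits of the Euclidean Penalty

Let $q_j$ be the fraction of $W$ carried by edges with an endpoint in $S_j$.

**Theorem 2.** *Let $\Omega=\|\cdot\|_r$ on $\mathbb R^p$ with $1\le r<\infty$. Suppose that each $f_i$ is differentiable, and nondecreasing in $u_j$ whenever $y_{ij}=0$. Let $C,C'$ be distinct clusters of a stationary point of (2), and let $z$ be the difference of their parameters, scaled so that $\|z\|_r=1$. Then*
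$$\frac{w(C,C')}{W}\le\Big(\sum_jq_j|z_j|^r\Big)^{1/r}\le\max_jq_j^{1/r}.$$

All three losses of Section 2.1 satisfy the hypothesis, and convexity is not needed. The theorem is deterministic, so the weights and $\lambda$ may depend on the data. Its first inequality shows that two heavily linked clusters can be separated only along a direction that loads on common words.

A similar obstruction affects estimation. Let $\mathcal R(\theta)=\sum_{\{i,k\}\in E}w_{ik}\|\theta_i-\theta_k\|_2$, the measure of fidelity in the error bound of Zhao, Zhang, and Lin (2023).

**Proposition 1.** *If $N\le p/2$, then for every $\lambda>0$, every DMNet++ minimizer $\widehat\theta$, and every $\theta^*\in\mathbb H^n$,*
$$\sum_i\frac{w(i,V)}{2W}\|\widehat\theta_i-\theta_i^*\|_2\ge\frac{\mathcal R(\theta^*)}{6W}-\frac23\sqrt N\,\|\theta^*\|_\infty .$$

Under Condition 1, with $\theta_i^*$ the centered log probabilities, the right side equals $\|\theta_1^*\|_2(\eta_G-2\sqrt{N/p})/3$. Thus a fixed fraction of wrong edges leaves a relative error that no sample size, connectivity, or tuning can remove.

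### 4.3 Recovery With the Hilbert Penalty

Let $\mathcal L_c$ be the weighted Laplacian of the subgraph induced on $V_c$. Choose $D$ at least as large as every weighted degree in these subgraphs. Suppose that the eigenvalues of each $\mathcal L_c/D$ on the orthogonal complement of the constants lie in $[1-\rho,1+\rho]$, where $\rho<1$. Such $D$ and $\rho$ exist whenever the groups are connected. Define
$$b=\max_c\frac{w(V_c,V\setminus V_c)}{n_c},\qquad \widehat\tau=\min_{c\ne c'}\|\bar x^{(c)}-\bar x^{(c')}\|_{\rm TV},$$
$$\omega=\frac1{D(1-\rho)}\max_c\sum_{c'\ne c}\Big\{\max_{i\in V_c}w(i,V_{c'})-\min_{i\in V_c}w(i,V_{c'})\Big\}.$$
The quantity $\omega$ measures how unevenly the wrong edges are distributed. We read division by $b=0$ as giving infinity.

**Theorem 3.** *Assume the hypothesis of Lemma 1, $\omega<1$, and $\widehat\tau>0$. For an integer $L\ge1$, let $e_L=\sqrt n\,\rho^L/(1-\rho)$. The multinomial loss with the Hilbert penalty recovers the $K$ groups whenever*
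$$\frac{L+e_L}{(1-\omega)D}\le\lambda<\frac{\widehat\tau}{2b}. \tag{4}$$
*Under the DM model on a fixed network, with probability at least $1-1/n$, the same implication holds with*
$$e_L=\frac{\rho^L}{1-\rho}\Big(\sqrt{p/N_e}+2\sqrt{\log n}\Big).$$

The theorem applies to bounded degrees, arbitrary topics, and documents consisting of a single word. When $\rho$ and $\omega$ are bounded away from one, it allows $b/D$ of order $\widehat\tau/\log(p+\log n)$.

### 4.4 Limits of Symmetric Convex Penalties

Let $\Delta$ be the largest number of neighbors of a node. The next two results are deterministic and allow arbitrary weights.

**Theorem 4.** *Let $p$ be even and let there be two groups of size $n/2$. Put $\tau_\infty=(p/2)\|\bar x^{(1)}-\bar x^{(2)}\|_\infty$. Suppose that an integer $L\ge1$ satisfies*
$$\xi=(\Delta+1)^{L-1}\max\Big\{\frac Np,\ \max_j\frac{|S_j|}n\Big\}<\frac12 .$$
*If the multinomial loss with some symmetric convex penalty recovers the groups, then*
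$$\eta_G\le\frac{\tau_\infty}{2L}\cdot\frac{1+\xi}{1-2\xi}.$$

One might hope to avoid the factor $1/L$ by changing the loss. The following example shows that symmetric convex losses cannot do so in general, even when the groups share no word.

For even $p$, call a two-group corpus *cyclic* if $V_1$ uses only even words, $V_2$ uses only odd words, and the shift $j\mapsto j+1 \pmod p$ maps the count vectors of each group onto those of the other, with multiplicities. For instance, one may take $N=1$ and use every word equally often.

**Theorem 5.** *Let the corpus be cyclic and let $f_i=f(y_i,\cdot)$, where $f(y,u)\in(-\infty,\infty]$ is convex in $u\in\mathbb R^p$ and invariant under simultaneous permutations of $y$ and $u$. Suppose that an integer $L\ge1$ satisfies $\xi=N(\Delta+1)^{L-1}/p<1/2$. If*
$$\eta_G\ge\frac1{2L(1-\xi)^2},$$
*then (2) fails to recover the groups for every symmetric convex penalty and every $\lambda$.*

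Since infinite values are allowed, the theorem also covers symmetric convex constraints, such as $\theta_i\in\mathbb H$ or $\theta_i$ in the probability simplex.

## 5 Discussion

For sparse counts, the penalty determines whether connectivity can compensate for wrong edges. In the model of Theorem 1, the Euclidean penalty tolerates a fraction of order $p^{-1/2}$ at every admissible degree. The Hilbert penalty tolerates a fraction of order $\log d/\log p$. This does not conflict with the simulations of Zhao, Zhang, and Lin (2023), where $p=200$ and $N$ is about 100, so that most words are common.

Our lower bounds concern problem (2) and are not information-theoretic. When $\eta$ is bounded away from $1/2$, spectral methods recover the groups from the network of Theorem 1 alone (McSherry, 2001). Smoothing the counts beforehand, or using a nonconvex penalty, falls outside our results. Adaptive weights are covered by Theorems 2, 4, and 5, but they change the weighted fractions in those theorems, and Theorem 1 is stated for unit weights. Finally, we prove that a suitable $\lambda$ exists, and leave its selection from the data open.

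## A Proofs

Matrices indexed by nodes act on arrays of vectors by $(Px)_i=\sum_kP_{ik}x_k$. For a set of words $A$, we write $u(A)=\sum_{j\in A}u_j$.

### A.1 Proof of Lemma 1

The multinomial loss is strictly convex on $\mathbb H$, which gives uniqueness. The objective is at least
$$\sum_i\Big(\max_j\theta_{ij}-\langle x_i,\theta_i\rangle\Big)+\lambda\sum_{\{i,k\}\in E}w_{ik}\Omega(\theta_i-\theta_k).$$
This function is continuous, nonnegative, and positively homogeneous. If it vanishes, then $\theta$ is constant on each component, and every word occurring there is a maximal coordinate of the common value. Hence $\theta=0$. The objective is therefore coercive on $\mathbb H^n$, and a minimizer exists. ∎

### A.2 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Let $a,a'$ be the parameters of $C,C'$, with $z=(a-a')/\|a-a'\|_r$. Define
$$g_{ij}=|z_j|\,I\{\theta_{ij}>\min(a_j,a_j')\},\qquad h_{ij}=g_{ij}\,I(i\in S_j).$$
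The vector $g_i-h_i$ is nonnegative and supported on words absent from sample $i$, so $\langle\nabla f_i(\theta_i),g_i-h_i\rangle\ge0$. Summing over $i$ and using (3) gives
$$\sum_{\{i,k\}\in E}w_{ik}\langle v_{ik},g_i-g_k\rangle\le\sum_{\{i,k\}\in E}w_{ik}\langle v_{ik},h_i-h_k\rangle\le\sum_{\{i,k\}\in E}w_{ik}\|h_i-h_k\|_r. \tag{5}$$

If $g_{ij}>g_{kj}$, then $\theta_{ij}>\theta_{kj}$, and so the $j$th coordinate of $v_{ik}$ is nonnegative. By antisymmetry, every term on the left of (5) is nonnegative. For $i\in C$ and $k\in C'$, we have $g_i-g_k=z$ and $\langle v_{ik},z\rangle=1$. The left side is thus at least $w(C,C')$.

On the right, $|h_{ij}-h_{kj}|\le|z_j|\,I(\{i,k\}\cap S_j\ne\emptyset)$. By Jensen's inequality, the right side is at most $W(\sum_jq_j|z_j|^r)^{1/r}$. ∎

*Proof of Proposition 1.* Let $r_i=x_i-\sigma(\widehat\theta_i)$ and $d_i=w(i,V)$. By (3),
$$\|r_i\|_2\le\lambda d_i,\qquad\sum_i\langle r_i,\widehat\theta_i\rangle=\lambda\mathcal R(\widehat\theta).$$
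Fix $i$, let $T$ be the support of $y_i$, and let $t$ be the mean of $\widehat\theta_{ij}$ over $j\notin T$. Since $r_i\in\mathbb H$, we have $\langle r_i,\widehat\theta_i\rangle=\sum_jr_{ij}(\widehat\theta_{ij}-t)$. Off $T$, the entries $r_{ij}=-\sigma_j(\widehat\theta_i)$ decrease with $\widehat\theta_{ij}$. Those terms therefore have a nonpositive sum, by Chebyshev's sum inequality.

Since $\widehat\theta_i\in\mathbb H$ and $|T|\le p/2$, we also have $\sqrt{|T|}\,|t|\le\|\widehat\theta_{i,T}\|_2$. Consequently,
$$\langle r_i,\widehat\theta_i\rangle\le2\lambda d_i\|\widehat\theta_{i,T}\|_2\le2\lambda d_i\big(\|\widehat\theta_i-\theta^*_i\|_2+\sqrt N\|\theta^*\|_\infty\big).$$
Summing over $i$ and using $\mathcal R(\theta^*)\le\mathcal R(\widehat\theta)+\sum_id_i\|\widehat\theta_i-\theta_i^*\|_2$ yields
$$\mathcal R(\theta^*)\le3\sum_id_i\|\widehat\theta_i-\theta_i^*\|_2+4W\sqrt N\|\theta^*\|_\infty .$$
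Dividing by $6W$ gives the result. ∎

### A.3 Proof of Theorem 3

On each group let $P=I-\mathcal L_c/D$, and let $J$ be the matrix with all entries $1/n_c$. Then $P$ is symmetric and stochastic, and $\|P^t-J\|_2\le\rho^t$. The array
$$\phi=\frac1D\sum_{t\ge0}(P^t-J)x$$
satisfies $(\mathcal L_c\phi)_i=x_i-\bar x^{(c)}$. We need a recovery criterion in terms of $\phi$, and a concentration bound.

**Lemma 2.** *Assume the hypothesis of Lemma 1 and $\omega<1$. Let $\Omega$ be a norm on $\mathbb H$ with dual $\|\cdot\|_*$, and let $M$ bound $\|\phi_i-\phi_k\|_*$ over the edges within groups. The multinomial loss recovers the groups whenever*
$$M\le(1-\omega)\lambda\qquad\text{and}\qquad2\lambda b<\min_{c\ne c'}\|\bar x^{(c)}-\bar x^{(c')}\|_* .$$

*Proof.* Minimize (2) over arrays that are constant on each group, and let $a^{(1)},\dots,a^{(K)}$ be the resulting values. There are $v^{(cc')}=-v^{(c'c)}\in\partial\Omega(a^{(c)}-a^{(c')})$ with
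$$\bar x^{(c)}-\sigma(a^{(c)})=\frac\lambda{n_c}\sum_{c'\ne c}w(V_c,V_{c'})v^{(cc')}.$$
The right side has dual norm at most $\lambda b$. The second assumed inequality therefore makes the $a^{(c)}$ distinct.

Use $v^{(cc')}$ on all edges from $V_c$ to $V_{c'}$. To verify (3), it remains to find antisymmetric $v_{ik}$ within $V_c$, of dual norm at most one, such that
$$\lambda\sum_{k\in V_c}w_{ik}v_{ik}=x_i-\bar x^{(c)}-\lambda\sum_{c'\ne c}\beta_i^{(c')}v^{(cc')},\qquad \beta_i^{(c')}=w(i,V_{c'})-\frac{w(V_c,V_{c'})}{n_c}. \tag{6}$$
Each $\beta^{(c')}$ sums to zero over $V_c$. Let $R_{c'}$ be its maximum minus its minimum. For $U\subset V_c$,
$$\sum_{i\in U}\beta_i^{(c')}\le\frac{|U|(n_c-|U|)}{n_c}R_{c'}\le\frac{R_{c'}}{D(1-\rho)}\,w(U,V_c\setminus U).$$
The last step applies the eigenvalue bound to the indicator of $U$.

By the max-flow min-cut theorem, there are antisymmetric scalars $\gamma_{ik}^{(c')}$ with $|\gamma_{ik}^{(c')}|\le R_{c'}/\{D(1-\rho)\}$ and $\sum_{k\in V_c}w_{ik}\gamma_{ik}^{(c')}=\beta_i^{(c')}$. Then
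$$v_{ik}=\frac{\phi_i-\phi_k}\lambda-\sum_{c'\ne c}\gamma_{ik}^{(c')}v^{(cc')}$$
satisfies (6) and has dual norm at most $M/\lambda+\omega\le1$. Uniqueness follows from Lemma 1. ∎

**Lemma 3.** *Under the DM model, let $Z=\sum_{k\in V_c}g_k(x_k-\pi^{(c)})$ for fixed scalars $g_k$. Each of the inequalities*
$$\|Z\|_1\le\|g\|_2\big(\sqrt{p/N_e}+2\sqrt{\log n}\big),\qquad\|Z\|_2\le\|g\|_2\big(1+2\sqrt{\log n}\big)$$
*fails with probability at most $n^{-2}$.*

*Proof.* By (1) and the Cauchy–Schwarz inequality, $E\|Z\|_1\le\|g\|_2\sqrt{p/N_e}$ and $E\|Z\|_2\le\|g\|_2$. Changing $x_k$ changes either norm by at most $2|g_k|$. By the bounded differences inequality (McDiarmid, 1989), either norm exceeds its mean by more than $t$ with probability at most $\exp\{-t^2/(2\|g\|_2^2)\}$. Take $t=2\|g\|_2\sqrt{\log n}$. ∎

*Proof of Theorem 3.* Put $\zeta=\sum_{t\ge L}(P^t-J)x$. For $i,k$ in the same group,
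$$D(\phi_i-\phi_k)=\sum_{t<L}\{(P^tx)_i-(P^tx)_k\}+\zeta_i-\zeta_k. \tag{7}$$
Each $(P^tx)_i$ is a probability vector, so $D\|\phi_i-\phi_k\|_{\rm TV}\le L+\max_l\|\zeta_l\|_1$.

Moreover, $\zeta_i=\sum_kg_kx_k$ with $\sum_kg_k=0$ and $\|g\|_2\le\rho^L/(1-\rho)$. The bound $\|\zeta_i\|_1\le\|g\|_1\le\sqrt n\|g\|_2$ gives the first value of $e_L$. Lemma 3 and a union bound over $i$ give the second. Lemma 2 with $M=(L+e_L)/D$ now proves both assertions. ∎

### A.4 Proofs of Theorems 4 and 5

Call $s\in\{-1,1\}^p\cap\mathbb H$ a *balanced sign vector*. For even $p$, these vectors are the vertices of $[-1,1]^p\cap\mathbb H$, and they are permutations of one another. Hence every symmetric convex penalty satisfies
$$\Omega(u)\le\kappa\,\Omega(ts)\qquad\text{if }u\in\mathbb H,\quad \|u\|_\infty\le\kappa|t|,\quad0\le\kappa\le1. \tag{8}$$

Both proofs compare the minimizer with an array built from
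$$\psi_{ij}=\{L-\operatorname{dist}(i,S_j)\}_+,\qquad\bar\psi_i=\frac1p\sum_j\psi_{ij},$$
where distance counts edges and is infinite if there is no path. We have $\psi_{ij}=L$ exactly when $i\in S_j$, and $|\psi_{ij}-\psi_{kj}|\le1$ on every edge. A ball of radius $L-1$ contains at most $(\Delta+1)^{L-1}$ nodes, so each $\psi_i$ has at most $\xi p$ nonzero entries. It follows that
$$0\le\bar\psi_i\le L\xi,\qquad|\bar\psi_i-\bar\psi_k|\le\xi\quad\text{for }\{i,k\}\in E. \tag{9}$$
Write $\mathcal P(\theta)=\sum_{\{i,k\}\in E}w_{ik}\Omega(\theta_i-\theta_k)$.

*Proof of Theorem 4.* Let $\kappa$ denote the claimed bound. We may assume $\kappa\le1$. Let the minimizer $\widehat\theta$ equal $a$ on $V_1$ and $a'$ on $V_2$, and put $u=a-a'\ne0$.

Choose a balanced sign vector $s$ that is positive on $p/2$ largest coordinates of $u$, and let $\mu=\langle u,s\rangle/p>0$. Averaging $u$ over the permutations that preserve $s$ gives $\mu s$. Therefore
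$$\mathcal P(\widehat\theta)=\eta_GW\,\Omega(u)\ge\eta_GW\,\Omega(\mu s). \tag{10}$$
Also, $p\mu$ is the $\ell_1$ distance from $u$ to the constant vector at its median. Since $\bar x^{(1)}-\bar x^{(2)}\in\mathbb H$, this gives $\langle\bar x^{(1)}-\bar x^{(2)},u\rangle\le2\tau_\infty\mu$.

Define
$$\theta_i'=\frac{a+a'}2+t(\psi_i-\bar\psi_i\mathbf 1),\qquad t=\frac{\tau_\infty\mu}{2L(1-2\xi)},$$
and let $g_i=\sigma(\widehat\theta_i)-x_i$ be the gradient of the loss. As the gradient of a convex function, $\sigma$ is monotone. Thus
$$\sum_i\Big\langle g_i,\frac{a+a'}2-\widehat\theta_i\Big\rangle=\frac n4\big\langle\bar x^{(1)}-\bar x^{(2)}-\sigma(a)+\sigma(a'),u\big\rangle\le\frac{n\tau_\infty\mu}2 .$$
Next, $\langle x_i,\psi_i\rangle=L$, and for each $j$ at most $\xi n$ nodes have $\psi_{ij}>0$. Hence
$$\sum_i\langle g_i,\psi_i-\bar\psi_i\mathbf 1\rangle\le L\xi n\sum_j\{\sigma_j(a)+\sigma_j(a')\}-nL=-nL(1-2\xi).$$

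By the choice of $t$, these bounds give $\sum_i\langle g_i,\theta'_i-\widehat\theta_i\rangle\le0$. Optimality of $\widehat\theta$ requires
$$\sum_i\langle g_i,\theta'_i-\widehat\theta_i\rangle+\lambda\{\mathcal P(\theta')-\mathcal P(\widehat\theta)\}\ge0,$$
so $\mathcal P(\widehat\theta)\le\mathcal P(\theta')$. By (9), $\|\theta_i'-\theta_k'\|_\infty\le t(1+\xi)=\kappa\mu$ on every edge. Then (8) gives $\mathcal P(\theta')\le\kappa W\Omega(\mu s)$. Comparison with (10) yields $\eta_G\le\kappa$. ∎

*Proof of Theorem 5.* Suppose that (2) recovers the groups, and let $T$ be the cyclic shift. On arrays with value $a$ on $V_1$ and $a'$ on $V_2$, the objective is convex and invariant under $(a,a')\mapsto(Ta',Ta)$. Averaging a minimizer over the $p$ iterates of this map gives a minimizer $\widehat\theta$ fixed by it. Thus $\widehat\theta$ equals $t_0\mathbf 1+ts$ on $V_1$ and $t_0\mathbf 1-ts$ on $V_2$, where $s_j=(-1)^j$. Recovery forces $t\ne0$.

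Define
$$\theta_i'=t_0\mathbf 1+th_i,\qquad h_i=\frac{\psi_i-\bar\psi_i\mathbf 1}{L-\bar\psi_i}.$$
By (9) and $\xi<1/2$, we have $h_i\in[-1,1]^p\cap\mathbb H$. Moreover, $h_{ij}=1$ exactly on the support of $y_i$. So $h_i$ is a convex combination of balanced sign vectors that equal one on this support. For $i\in V_1$, each such vector is the image of $s$ under a permutation fixing $y_i$. For $i\in V_2$, the same holds with $-s$. Convexity and invariance give $f(y_i,\theta_i')\le f(y_i,\widehat\theta_i)$ for every $i$.

Since $1-h_{ij}=(L-\psi_{ij})/(L-\bar\psi_i)$, (9) shows that on every edge
$$\|h_i-h_k\|_\infty\le\frac1{L(1-\xi)}+\frac{\xi}{L(1-\xi)^2}=\frac1{L(1-\xi)^2}\le2\eta_G .$$
By (8), $\mathcal P(\theta')\le\eta_GW\Omega(2ts)=\mathcal P(\widehat\theta)$. Hence $\theta'$ is also a minimizer.

Every even word occurs in $V_1$, but no sample contains all of them, because $N<p/2$. The supports of the samples in $V_1$ therefore differ, and $\theta'$ is not constant on $V_1$. This contradicts recovery. ∎

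### A.5 Proof of Theorem 1

Call a quantity *negligible* if it is $O\{(\log p)^{-k}\}$ for every fixed $k$. By Condition 3, negative powers of $d$ and $p$ are negligible. Negligible quantities remain so after multiplication by powers of $\log n$.

**Preliminary estimates.** With probability tending to one, the following hold uniformly.

1. Each node $i$ has $(1-\eta)d+O(\sqrt{d\log n})$ neighbors in its own group and $b_i=\eta d+O(\sqrt{d\log n})$ neighbors in the other.
2. The eigenvalues of $\mathcal L_c$ on the complement of the constants are $(1-\eta)d+O(\sqrt{d\log n})$.
3. For all $c$ and $j$, $\bar x_j^{(c)}/\pi_j^{(c)}=1+O(\sqrt{p\log p/n})$.
4. $b/d=\eta+o(p^{-1/2})$.

Items 1 and 3 follow from Bernstein's inequality for independent variables in $[0,1]$, and item 4 from Chebyshev's inequality. For item 2 we use the matrix Bernstein inequality (Tropp, 2012). It states that independent centered symmetric matrices $X_e$ of order at most $n$, with $\|X_e\|_2\le R$ and $\|\sum_eEX_e^2\|_2\le v$, satisfy
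$$\Pr\Big(\Big\|\sum_eX_e\Big\|_2\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$
We apply it to the centered edge Laplacians, with $R=2$ and $v=2d$, noting that $E\mathcal L_c=(1-\eta)d(I-J)$.

We may therefore take $D\sim(1-\eta)d$ and $\rho=C\sqrt{\log n/d}$ for a constant $C\ge1$. Then $\omega=o(1)$, $\Delta\sim d$, $W\sim nd/2$, and $\eta_G=(1+o(1))b/d$. Both $\widehat\tau$ and $\tau_\infty$ tend to $\tau$. Each group is connected and contains every word, so Lemma 1 applies. Finally,
$$|S_j|\le N\sum_ix_{ij}\le(1+o(1))Nn/p. \tag{11}$$

For a small fixed $\gamma>0$, let $L_\pm=\lceil(1\pm\gamma)\log p/\log d\rceil$. By Condition 3, eventually $(1-2\gamma)L\le L_-$ and $2\le L_+\le(1+2\gamma)L$. Since $\rho=d^{-1/2+o(1)}$,
$$\rho^{L_+}\sqrt p\quad\text{and}\quad(\Delta+1)^{L_--1}/p\quad\text{are negligible}. \tag{12}$$

**Part (b).** Apply Theorem 4 with $L_-$. By (11) and (12), $\xi\to0$, so recovery requires $\eta_G\le(1+o(1))\tau/\{2(1-2\gamma)L\}$. This contradicts the assumption on $\eta$ when $\gamma$ is small.

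**Part (c).** Use (7) with $L=1$, and apply Lemma 3 conditionally on $G$. This gives $D\|\phi_i-\phi_k\|_2\le\sqrt2+o(1)$. Also $\|\bar x^{(1)}-\bar x^{(2)}\|_2\ge2\widehat\tau/\sqrt p$. Lemma 2 therefore applies for some $\lambda$ when $\eta\le(1-\varepsilon)\tau/\sqrt{2p}$.

For the converse, (11) gives $q_j\le\Delta|S_j|/W\le(2+o(1))N/p$. Theorem 2 with $r=2$ then excludes the clusters $V_1,V_2$.

**Part (d).** Two disjoint sets of size at least $\varepsilon n$ are joined by at least $2\varepsilon^2\eta dn$ edges in expectation. By Chernoff's bound, fewer than $\varepsilon^2\eta dn$ edges are present with probability at most $\exp(-\varepsilon^2\eta dn/4)$. There are at most $3^n$ such pairs, and $\eta d\to\infty$. Thus, with probability tending to one, all of them satisfy $w(C,C')/W\ge\varepsilon^2\eta$. Since $\eta\sqrt p\to\infty$, this exceeds the bound of Theorem 2.

**Part (a).** After decreasing $\varepsilon$ and taking $\gamma$ small, we may assume $\eta\le(1-\varepsilon)\tau/(2L_+)$. For the rest of the proof, write $L$ for $L_+$.

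If $\eta\le\tau/(4L)$, then $\eta\le1/8$ and $b/D\le(2/7+o(1))\tau/L$. By (12), the second value of $e_L$ in Theorem 3 tends to zero. The interval (4) is then nonempty, and the claim follows.

Now let $\eta>\tau/(4L)$, so that $b_i/b-1$ is negligible. To reach the exact threshold, we let the subgradients vary among the wrong edges. Set
$$m=(1-\varepsilon/2)\tau/2,\qquad\lambda=m/b,\qquad\kappa=(1+\tau)/2 .$$
Let $c'=3-c$, and let $U^{(c)}$ be the uniform distribution on $A_c$. Thus $\pi^{(c)}=\kappa U^{(c)}+(1-\kappa)U^{(c')}$. We write $\approx$ when the $\ell_1$ difference is negligible, uniformly over the nodes.

*Step 1: the candidate solution.* Let $Q^{(c)}$ be $(\bar x^{(1)}+\bar x^{(2)})/2$ conditioned on $A_c$. Define the positive probability vectors
$$\widehat\pi^{(c)}=\{\bar x^{(c)}(A_c)-m\}Q^{(c)}+\{\bar x^{(c)}(A_{c'})+m\}Q^{(c')}.$$
By item 3,
$$\widehat\pi^{(c)}\approx\pi^{(c)}-mU^{(c)}+mU^{(c')}. \tag{13}$$
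Let $a^{(c)}\in\mathbb H$ satisfy $\sigma(a^{(c)})=\widehat\pi^{(c)}$. The ratio $\widehat\pi^{(c)}/\widehat\pi^{(c')}$ is constant on each of $A_1,A_2$. Since $2m<\tau$, it is eventually above one on $A_c$ and below one on $A_{c'}$. So $a^{(c)}-a^{(c')}$ is nonzero, maximal throughout $A_c$, and minimal throughout $A_{c'}$.

Because $\widehat\pi^{(1)}+\widehat\pi^{(2)}=\bar x^{(1)}+\bar x^{(2)}$, we can write
$$\bar x^{(c)}-\widehat\pi^{(c)}=m(\nu^{(c)}-\nu^{(c')}), \tag{14}$$
where $\nu^{(c)}$ is supported on $A_c$ and has total mass one. By item 3, its entries on $A_c$ equal $2/p$ up to a negligible relative error.

*Step 2: subgradients on the wrong edges.* Let $z=P^{L-1}x$ on each group. With probability tending to one, for all $i\in V_c$,
$$z_i(A_c)\approx\kappa,\qquad(Pz)_i\approx\pi^{(c)},\qquad\frac1{b_i}\sum_{k\in V_{c'}}w_{ik}z_k\approx\pi^{(c')}. \tag{15}$$
To see this, condition on $G$. The three quantities are weighted averages of independent observations. Their coefficient vectors have Euclidean norms at most
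$$\rho+\sqrt{2/n},\qquad\rho^L+\sqrt{2/n},\qquad\rho^{L-1}/\sqrt{b_i}+\sqrt{2/n},$$
where the first bound uses $L\ge2$. Hoeffding's inequality and a union bound give the first relation in (15). The other two follow from Lemma 3, (12), and $b_i^{-1/2}=O(\rho\sqrt{\log p})$.

For $i\in V_c$, let $\widetilde\mu_i$ be $z_i$ conditioned on $A_c$. Let $\bar\mu^{(c)}$ be the average of these vectors with weights proportional to $b_i$. Since $P$ is doubly stochastic, the $z_i$ average to $\bar x^{(c)}$. By item 3 and (15), the entries of $\bar\mu^{(c)}$ on $A_c$ therefore equal $2/p$ up to a negligible relative error. Hence there is a negligible $\delta\ge0$ such that $(1-\delta)\bar\mu^{(c)}\le\nu^{(c)}$ coordinatewise. Put
$$\mu_i=(1-\delta)\widetilde\mu_i+\nu^{(c)}-(1-\delta)\bar\mu^{(c)}.$$
These are probability vectors on $A_c$. They satisfy $\mu_i\approx\widetilde\mu_i$, and their $b_i$-weighted average is exactly $\nu^{(c)}$.

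On each wrong edge set $v_{ik}=\mu_i-\mu_k$. By Step 1, this is a subgradient of the Hilbert norm at $a^{(c)}-a^{(c')}$ when $i\in V_c$ and $k\in V_{c'}$.

*Step 3: subgradients within the groups.* Define
$$\phi^0=\frac1D\Big(\sum_{t=0}^{L-2}P^tx+z-m\widetilde\mu\Big).$$
Since $z_i(A_c)>m$, each $D\phi_i^0$ is nonnegative with total mass $L-m$. Thus $\|\phi_i^0-\phi_k^0\|_{\rm TV}\le(L-m)/D$. Moreover, $\mathcal L_c\phi^0=x-Pz-m\widetilde\mu+mP\widetilde\mu$.

Using $(\phi^0_i-\phi^0_k)/\lambda$ within groups would leave the following residual in (3):
$$
\begin{aligned}
r_i&=x_i-\widehat\pi^{(c)}-(\mathcal L_c\phi^0)_i-\lambda\sum_{k\in V_{c'}}w_{ik}(\mu_i-\mu_k)\\
&=(Pz)_i-m(P\widetilde\mu)_i+\lambda\sum_{k\in V_{c'}}w_{ik}\mu_k-\widehat\pi^{(c)}+(m\widetilde\mu_i-\lambda b_i\mu_i).
\end{aligned}
$$
By (15), $\widetilde\mu_i$ differs negligibly from $z_i/\kappa$ restricted to $A_c$. Averaging and using (15) again gives
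$$(P\widetilde\mu)_i\approx U^{(c)},\qquad\lambda\sum_{k\in V_{c'}}w_{ik}\mu_k\approx mU^{(c')}.$$
Together with (13) and $\lambda b_i\approx m$, these relations show that $r_i\approx0$. Also $r_i\in\mathbb H$, and (14) gives $\sum_{i\in V_c}r_i=0$ exactly.

Let $\phi^1=D^{-1}\sum_{t\ge0}P^tr$, so that $\mathcal L_c\phi^1=r$. Since $Jr=0$,
$$\|(P^tr)_i\|_1\le\min(1,\sqrt n\rho^t)\max_k\|r_k\|_1 .$$
The factors $\min(1,\sqrt n\rho^t)$ sum to $O(\log n)$, so $D\phi^1_i\approx0$. Within groups, set
$$v_{ik}=(\phi_i^0+\phi^1_i-\phi_k^0-\phi^1_k)/\lambda .$$
Then (3) holds exactly, and these vectors lie in $\mathbb H$ with $\|v_{ik}\|_{\rm TV}\le(L-m+o(1))/(\lambda D)$. Finally,
$$\lambda D+m=\frac{m(D+b)}b=(1+o(1))\frac m\eta\ge(1+o(1))\,\frac{1-\varepsilon/2}{1-\varepsilon}\,L .$$
Hence eventually $\|v_{ik}\|_{\rm TV}\le1$, so these are subgradients at zero. The array equal to $a^{(c)}$ on $V_c$ is therefore a minimizer, and it is unique by Lemma 1. ∎
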